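# Learning a Uniform Mixture of Two Multinomial Logits by Taking Square Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

A multinomial logit (MNL) gives each of $n$ items a positive weight and chooses from any offered slate in proportion to these weights. Chierichetti, Kumar, and Tomkins proved that a uniform mixture of two MNLs is determined by its behavior on slates of sizes 2 and 3, and that it can be learned exactly in linear time. The core of their work is the case of three items, where uniqueness comes from a long case analysis of a polynomial system. In this paper we replace that analysis with one identity: in suitable coordinates, the two components of the mixture are the two square roots of a complex number that can be read off the data. This gives uniqueness and a closed-form algorithm at once, with no exceptional cases. The full theorem then follows by a short induction, which also lowers the number of adaptive queries from $6n+O(1)$ to $2n-3$.

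## 1. Introduction

This paper gives a short proof that a uniform mixture of two multinomial logits can be recovered from its choice probabilities. Mixtures of logits are a standard tool in discrete choice, in part because they can approximate every random utility model (McFadden & Train, 2000). The first exact learning guarantee for such mixtures from slate queries is due to Chierichetti, Kumar, and Tomkins (2018), henceforth CKT. We begin by recalling their setting.

**Mixtures of two MNLs.** An MNL is given by a positive weight $a_j$ for each item $j$. Offered a set $T$ of items, called a *slate*, it picks $j\in T$ with probability proportional to $a_j$. A *uniform 2-MNL* $(a,b)$ tosses a hidden fair coin to decide which of two weight vectors to use. It therefore picks $j$ with probability

$$D_T(j)=\frac12\cdot\frac{a_j}{\sum_{k\in T}a_k}+\frac12\cdot\frac{b_j}{\sum_{k\in T}b_k}.$$

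These probabilities do not change if we rescale $a$, rescale $b$, or exchange the two. The theorem of CKT says that on three or more items there is no other ambiguity.

**Our results.** We prove both parts of this theorem from scratch, for every $n\ge3$ and all positive weights. The components may agree on some of the items or on all of them.

- *Uniqueness:* The distributions $D_T$ with $|T|\le 3$ determine $a$ and $b$ up to rescaling and exchange. In fact, the slates that contain one fixed item suffice.
- *Identifiability:* The weights can be computed in time $O(n)$ from $2n-3$ adaptive queries to slates of sizes 2 and 3. They can also be computed from $\binom n2$ non-adaptive queries to such slates.

The corresponding query counts in CKT are $6n+O(1)$ and $2n^2-O(n)$.

The idea is the following. On three items, the full slate reveals the midpoint of the two normalized weight vectors. What remains unknown is the displacement $\pm(x,y)$ of the components from this midpoint. Each 2-slate reveals the value of a *homogeneous quadratic* form in $(x,y)$, and two of these forms combine into a perfect square $(x+\omega y)^2$, where $\omega$ is known and not real. A complex number is determined up to sign by its square, and here the sign is the exchange of $a$ and $b$.

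**Roadmap.** Section 2 compares our argument with earlier ones, and Section 3 fixes conventions. Section 4 records the fact about square roots that we need. Section 5 reduces $n$ items to three, and Section 6 solves the problem on three items.

## 2. Related Work

The MNL goes back to Bradley & Terry (1952) for pairs and to Luce (1959) for general slates.

The theorem proved here is that of CKT. On three items, they first use the data to decide how the signs of the differences $a_j-b_j$ are related and which differences vanish (their Lemmas 8 and 9). They then treat separately the cases of three, one, and no vanishing differences (Observation 1; Lemma 10; and Lemma 11, Corollary 12, and Theorem 13). The weights are computed in a further step, by Gröbner bases (Theorem 14). Our Theorem 5 replaces this whole chain. We keep their plan of assembling the solution from triples with the help of an *anchor* on which the components differ, though we carry it out in a single pass. CKT also show that 2-slates alone do not suffice, and that with slates of bounded size one needs $\Omega(n)$ adaptive or $\Omega(n^2)$ non-adaptive queries. We neither use nor reprove these lower bounds, or their extension to sampled data.

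Tang (2020) considers an arbitrary known mixing weight. He isolates the same data that we use, namely one triple and two of its pairs, and reduces the resulting equations to a univariate quartic. Using resultants, he obtains uniqueness outside an algebraic variety. Zhang et al. (2022) use algebraic geometry and computer algebra to prove uniqueness outside a set of measure zero for several two-component models. These results cover more models than ours, but because of the exceptional sets they do not imply the theorem of CKT. We know of no earlier proof of the full theorem besides the original one.

Centering a mixture at its mean is a standard step in the method of moments, going back to Pearson (1894). Our equation (1) is equation (4) of CKT written in centered coordinates. Encoding two real quadratic equations as one complex square is classical algebra. What we add is the observation that the centered equations always admit such an encoding.

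## 3. Preliminaries

The items are $[n]=\{1,\dots,n\}$, with $n\ge3$, and an *$s$-slate* is a set of $s$ items. To *reconstruct* a uniform 2-MNL $(a,b)$ is to output $a$ and $b$, each up to a positive factor, in either order.

A *query* names a slate $T$ and returns the distribution $D_T$. If a query returns only one value $D_T(j)$, our query counts at most double.

We work with exact real numbers and charge unit time for an arithmetic operation, a comparison, or a square root. Arithmetic alone cannot suffice for exact reconstruction: the mixture of $(1,1,2+\sqrt3)$ and $(1,1,2-\sqrt3)$ has only rational choice probabilities. We write $\mathrm i$ for the imaginary unit.

## 4. Warmup

Two real numbers $x,y$ are determined, up to a common sign, by $x^2-y^2$ and $2xy$, because these are the real and imaginary parts of $(x+\mathrm iy)^2$. Any non-real number can play the role of $\mathrm i$.

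**Observation 1.** *Let $x,y\in\mathbb R$ and $\omega\in\mathbb C\setminus\mathbb R$. Given $\omega$ and $w=(x+\omega y)^2$, we can compute $(x,y)$ and $(-x,-y)$, in some order, in constant time.*

*Proof.* The solutions of $z^2=w$ are $z=\pm(x+\omega y)$. They are given by the usual formula
$$z=\pm\left(\sqrt{\tfrac{|w|+\operatorname{Re}w}{2}}+\sigma\,\mathrm i\sqrt{\tfrac{|w|-\operatorname{Re}w}{2}}\right),$$
where $\sigma=1$ if $\operatorname{Im}w\ge0$ and $\sigma=-1$ otherwise. Since $1,\omega$ is a basis of $\mathbb C$ over $\mathbb R$, the coordinates of $z$ in this basis are $\pm(x,y)$. □

## 5. Learning 2-MNLs on $n$ Items

In this section we scale the weights so that $a_1=b_1=1$. Let $s$ and $j$ be distinct items other than 1. In Section 6 we give a constant-time *3-items algorithm* that reconstructs the restriction of the mixture to $\{1,s,j\}$ from the slates $\{1,s\}$, $\{1,j\}$, and $\{1,s,j\}$. Dividing each of its two output vectors by the weight of item 1, we obtain the pairs $(a_s,a_j)$ and $(b_s,b_j)$ in an unknown order. It remains to keep the order consistent from one triple to the next.

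**Theorem 2.** *Every uniform 2-MNL on $n\ge3$ items can be reconstructed by a deterministic algorithm in time $O(n)$, using $2n-3$ adaptive queries to 2- and 3-slates that contain item 1.*

*Proof.* We add the items one at a time. After item $j$, we store the restrictions of $a$ and $b$ to $[j]$, in some order. We also store an anchor $s$: the last position at which the two stored vectors differ, or $s=2$ if they are equal. For $j=3$, the 3-items algorithm on $\{1,2,3\}$ provides all of this.

To add an item $j\ge4$, run the 3-items algorithm on $\{1,s,j\}$ to get $(a_s,a_j)$ and $(b_s,b_j)$. Match these two pairs with the two stored vectors so that the weights of $s$ agree, and append to each vector the weight of $j$ from its pair. If $a_s\ne b_s$, there is only one such matching, and it is the correct one. If $a_s=b_s$, the stored vectors are equal by the choice of $s$, so both matchings give the same result up to order. Finally, set $s=j$ if the two appended weights differ.

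Each step takes constant time. The slates queried are the $n-1$ pairs $\{1,j\}$ and $n-2$ triples. □

**Corollary 3.** *Every uniform 2-MNL on $n\ge3$ items can be reconstructed from $\binom n2$ non-adaptive queries to 2- and 3-slates.*

*Proof.* Query all the $(n-1)+\binom{n-1}2=\binom n2$ slates of size 2 or 3 that contain item 1, and run the algorithm of Theorem 2 on the answers. □

**Corollary 4 (Uniqueness).** *Let $(a,b)$ and $(a',b')$ be uniform 2-MNLs on $n\ge3$ items, scaled so that $a_1=b_1=a'_1=b'_1=1$. If they agree on all 2- and 3-slates that contain item 1, then $(a',b')$ equals $(a,b)$ or $(b,a)$.*

*Proof.* The algorithm of Theorem 2 receives the same answers from both mixtures. Hence it produces the same output, and this output reconstructs both. □

## 6. Learning a 2-MNL on Three Items

We now give the 3-items algorithm. Call the items $1,2,3$, and this time scale the weights so that $a_1+a_2+a_3=b_1+b_2+b_3=1$.

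**Theorem 5.** *Every uniform 2-MNL on $\{1,2,3\}$ can be reconstructed in constant time from $D_{\{1,2\}}$, $D_{\{1,3\}}$, and $D_{\{1,2,3\}}$.*

*Proof.* We are given
$$m_j=D_{\{1,2,3\}}(j)=\frac{a_j+b_j}2,\qquad p=D_{\{1,2\}}(2),\qquad q=D_{\{1,3\}}(3),$$
and $0<p,q<1$ because the weights are positive. Since $m=(m_1,m_2,m_3)$ is the midpoint of $a$ and $b$, there are real numbers $x,y$ with
$$a=m+(-x-y,\;x,\;y),\qquad b=m-(-x-y,\;x,\;y).$$
Negating $(x,y)$ exchanges $a$ and $b$, so it suffices to find $\pm(x,y)$.

Using $a_1+a_2=1-a_3$ and $b_1+b_2=1-b_3$, we have
$$p=\frac12\left(\frac{m_2+x}{1-m_3-y}+\frac{m_2-x}{1-m_3+y}\right)=\frac{m_2(1-m_3)+xy}{(1-m_3)^2-y^2}.$$
Clear the denominator, and then do the same with the roles of items 2 and 3 exchanged. This gives
$$xy+py^2=\alpha,\qquad\text{where }\alpha=p(1-m_3)^2-m_2(1-m_3),\tag{1}$$
$$xy+qx^2=\beta,\qquad\text{where }\beta=q(1-m_2)^2-m_3(1-m_2).\tag{2}$$

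Since $p/q>p>p^2$, the number $\omega=p+\mathrm i\sqrt{p/q-p^2}$ is not real. It satisfies $\omega^2=2p\omega-p/q$, and therefore
$$(x+\omega y)^2=\Big(x^2-\frac pq\,y^2\Big)+2\omega\,(xy+py^2)=\frac{\beta-\alpha}{q}+2\omega\alpha.\tag{3}$$
Both $\omega$ and the right-hand side are computed from the data, so Observation 1 yields $\pm(x,y)$. □

This completes the proof of all the results stated in the introduction.

**An example.** Suppose that $p=q=1/2$, so that $\omega=e^{\mathrm i\pi/3}$ and $\omega^2=\omega-1$.

- If $m=\frac1{40}(14,13,13)$, then $\alpha=\beta=\frac{27}{3200}$, and the right-hand side of (3) is $\frac{27}{1600}\omega=\big(\frac3{40}(1+\omega)\big)^2$. Thus $(x,y)=\pm\frac3{40}(1,1)$, and the components are proportional to $(1,2,2)$ and $(2,1,1)$.
- If $m=\frac1{14}(4,5,5)$, then $\alpha=\beta=-\frac9{392}$, and the right-hand side of (3) is $-\frac9{196}\omega=\big(\frac3{14}(1-\omega)\big)^2$. Thus $(x,y)=\pm\frac3{14}(1,-1)$, and the components are proportional to $(2,4,1)$ and $(2,1,4)$.

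Up to relabeling, these are the two mixtures that CKT use to show that 2-slates are insufficient (their Theorem 2, with $t=2$).

## 7. Conclusions

On three items, the components of a uniform 2-MNL correspond to the two square roots of one observable complex number. This fact gives both uniqueness and an explicit algorithm, and one pass through the items extends them to every $n\ge 3$.

Equal mixing weights are what make the linear terms cancel in (1) and (2). For other mixing weights these terms survive, and uniqueness on three items can fail (CKT, Theorem 3). Tang (2020) conjectures that four items suffice when the mixing weight is known. It would be interesting to see whether centered coordinates help with that question.

## References

Bradley, R. A. and Terry, M. E. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39(3/4):324–345, 1952.

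Chierichetti, F., Kumar, R., and Tomkins, A. Learning a mixture of two multinomial logits. In *ICML*, PMLR 80, pp. 961–969, 2018.

Luce, R. D. *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

McFadden, D. and Train, K. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 15:447–470, 2000.

Pearson, K. Contributions to the mathematical theory of evolution. *Philosophical Transactions of the Royal Society of London A*, 185:71–110, 1894.

Tang, W. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.

Zhang, X., Zhang, X., Loh, P.-L., and Liang, Y. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.
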